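# Quantum Byzantine generals

Claude

*Autonomous unpublished manuscript*

### Can they do what classical generals cannot?

**Abstract.** A Byzantine task prescribes which outputs loyal generals may give on their inputs, whatever the traitors do. We ask whether quantum communication makes more finite tasks solvable. The model is a synchronous network with private channels, no setup, and computationally unbounded, rushing traitors.

For three generals and one traitor we give a complete answer. Quantum generals can solve a task with arbitrarily small error if and only if the task has a solution on every finite ring covering the triangle. Classical generals cannot match this: for a simple task of this kind, every randomized classical protocol errs with probability at least $1/4$, however many rounds it takes. Among 2-connected networks, such a separation exists exactly when classical Byzantine agreement is impossible. For the three generals problem itself, the optimal quantum success probability is $2/3$, against at most $(\sqrt5-1)/2$ classically. Our protocols use quantum weak coin flipping, and their number of rounds grows very rapidly as the error approaches its optimum.

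## 1 Introduction

Three generals have to settle on a plan, and one of them may be a traitor. It has long been known that the loyal two cannot be sure to succeed [LSP82]. In this paper we ask what changes when the generals can send each other qubits.

Scholten, Westerbaan and Samardjiska [SWS26] approached one half of this question through games. They proved that a perfect classical strategy survives a quantum opponent. They deduced that, in their model, a deterministic consensus protocol survives quantum traitors. Their model does not extend meaningfully to quantum *loyal* generals, as they point out. This other half is our subject.

Several quantum protocols for Byzantine problems are known. To show that qubits enlarge what can be done, however, an example should meet three conditions.

1. It should be specified by inputs and permitted outputs alone, with no demand on secrecy or on the distribution of the outputs.
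2. The quantum generals should start without shared keys or entanglement.
3. The classical generals should be allowed private channels, randomness and as many rounds as they like.

These conditions seem to leave little room. Two loyal generals can tell each other everything they know, so a Bell inequality is of no obvious use. Yet the following task meets all three.

> There are three plans. Generals $A$ and $B$ may each veto one of them, and general $C$ has no veto. A loyal general must not adopt the plan it vetoed. The loyal generals must adopt the same plan, except when $C$ is the traitor and $A$ or $B$ has used a veto.

Classical generals fail at this task with probability at least $1/4$. Quantum generals can make the probability of failure as small as they wish.

**Related work.** Fitzi, Gisin and Maurer [FGM01] gave a quantum protocol for *detectable* broadcast among three generals. Classical private channels were soon found to suffice for it [FGH+02]. Protocols based on quantum signatures [WGB+22] start from correlated keys, and with such a setup classical protocols also tolerate more traitors [PW96]. Quantum messages reduce the number of rounds against a full-information adversary [BH05, LSZ24] and in fault-free networks [FLS26]. They also remove the error from anonymous leader election [TKM05]. None of these results meets the three conditions, and we know of no earlier result for synchronous Byzantine systems that does.

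The standard way to prove impossibility is to run a protocol on a covering of the network [FLM86]. For deterministic protocols, solvability is equivalent to the existence of a local rule on coverings, and it is undecidable for five generals [arX26]. For three generals, Karlin and Yao [KY86] bounded the probability of agreement by $2/3$. Graham and Yao [GY89] found the classical value $(\sqrt5-1)/2$ in the more restricted of their two models.

Our only quantum ingredient is Mochon's weak coin flipping [Moc07, ACG+16]. Tournaments built from weak coin flips appear in [ABDR04, Gan09, AS10]. There a player is protected in its own view, and a cheater can cause an abort or a conflicting claim. We need bystanders to agree on the result as well.

**Our contribution.** We show that for three quantum generals the covering argument is the *only* obstruction to solving a task with arbitrarily small error (Theorem 16). Classical generals face a second obstruction, a form of Zermelo's theorem. It costs them an error of exactly $1/4$ on the veto task, and no task that quantum generals can solve costs them more (Corollary 17).

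The main tool is a weak coin flip between the two ends of a line of mutually distrustful nodes (Lemma 11). It never aborts. Any two loyal neighbours agree on its outcome with high probability, even when everybody on both sides of them colludes.

As applications we determine the quantum value of the three generals problem (Theorem 20). We also identify the 2-connected networks in which quantum generals can solve more tasks (Theorem 21). In a complete network of $n\ge3$ generals with at most $f\ge1$ traitors, this happens exactly when $n\le 3f$.

**Organization of the paper.** Section 2 sets up the model and proves the classical lower bound. Section 3 constructs the quantum protocol. Section 4 contains the applications, and Section 5 lists open problems. Two standard lemmas are proved in Appendix A.

## 2 Formal approach to Byzantine tasks

We consider $n$ generals at the vertices of a graph $G=(V,E)$, of whom at most $f\ge1$ are traitors.

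**Definition 1.** A **task** consists of finite nonempty input and output sets $X_v,Y_v$ for each $v\in V$, and a relation
$$R_H\subseteq\prod_{v\in H}(X_v\times Y_v)$$
for each possible set $H$ of loyal generals, that is, each $H\subseteq V$ with $|V\setminus H|\le f$.

**Definition 2.** A **protocol** has a fixed finite number of synchronous rounds. In each round a general sends each neighbour a message, computed from its input and the earlier rounds. After the last round it gives an output. Channels are private and authenticated, and the generals start uncorrelated. A missing or malformed message is replaced by a fixed default.

In a **classical** protocol the generals have private coins and use finite alphabets. In a **quantum** protocol they exchange finite-dimensional quantum registers.

The traitors are fixed in advance and act as one unbounded adversary who knows the inputs. They are **rushing**: in each round they see the messages addressed to them before sending their own.

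The **error** of a protocol is the supremum, over $H$, the inputs and the adversary, of the probability that $R_H$ is violated. We write $e^C$ and $e^Q$ for the infimum of the error over all classical and all quantum protocols for a task.

Our classical lower bounds use only classical traitors, while our quantum protocols withstand quantum ones.

It is convenient to view the triangle as a ring. The case $m=2$ below will be needed in Section 4.

**Definition 3.** A **ring task** has $m\ge2$ generals, indexed by $\mathbb Z_m$, each with a left and a right port. **Link** $j$ joins the right port of general $j$ to the left port of general $j+1$. There is a relation $R_j$ on the inputs and outputs of these two generals, and a relation $R_*$ on those of all generals.

In an **attack on link** $j$, generals $j$ and $j+1$ follow the protocol and link $j$ is private and faithful. A rushing adversary controls their other two ports, and $R_j$ must hold. When there is no adversary, $R_*$ must hold. The error is again the worst-case probability of a violation.

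A ring task with $m=3$ is the same thing as a task for three generals and one traitor.

**Definition 4.** A **cover** is a cyclic sequence of inputs $(x_i)_{i\in\mathbb Z_\ell}$, where $\ell$ is a positive multiple of $m$ and $x_i\in X_{i\bmod m}$. A **solution** is a sequence of outputs $y_i\in Y_{i\bmod m}$ such that positions $i,i+1$ satisfy $R_{i\bmod m}$ for every $i$. If $\ell=m$, we also require $R_*$. A ring task is **consistent** if every cover has a solution.

The next lemma is the argument of [FLM86].

**Lemma 5.** *If a ring task is not consistent, then $e^Q>0$.*

*Proof.* Take a cover of length $\ell$ without a solution. Connect $\ell$ copies of the generals in a cycle and run the protocol on these inputs. For two neighbouring copies this is an attack on their link, since an adversary can simulate the rest of the cycle. One of at most $\ell+1$ relations fails in every run, so the error is at least $1/(\ell+1)$. ∎

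**Definition 6.** In the **veto task**, generals $A=0$ and $B=1$ have inputs in $\{\bot,1,2,3\}$, where $\bot$ means no veto. Any other general has input $\bot$. The outputs are $1,2,3$.

The relation $R_j$ requires that neither of its two generals outputs the plan it vetoes, and that their outputs agree. For $j=0$, agreement is waived if $A$ or $B$ vetoes. The relation $R_*$ is the conjunction of the $R_j$.

**Lemma 7.** *The veto task is consistent.*

*Proof.* In a cover, delete the links on which agreement is waived. If there are none, there are no vetoes. Otherwise the cycle falls into paths, and vetoes occur only at the two ends of a path. Give each path a plan that neither end vetoes. ∎

### 2.1 Basic game theory for classical generals

Zermelo's theorem says that in a game of perfect information one player can force the result. We use a quantitative relative, known from the study of coin flipping [HMU06, HW11].

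**Lemma 8.** *Two classical parties $P$ and $Q$, with independent private coins, exchange finitely many messages from finite alphabets, one at a time in a fixed order. Afterwards each either succeeds or fails. Suppose that $P$ succeeds with probability at least $a$ against every opponent, and $Q$ with probability at least $b$ against every opponent. Then, run against each other, both succeed with probability at least $ab$.*

*Proof.* See Appendix A. ∎

We apply the lemma to a sequence of games in which a veto is announced later and later. Games between the two sides of a node are reminiscent of Marks' determinacy method [Mar16].

**Theorem 9.** *For every $m\ge2$, every classical protocol for the veto task has error at least $1/4$, already under attacks on links.*

*Proof.* Suppose that a protocol with $r\ge1$ rounds has error $\varepsilon<1/4$ under such attacks. Let $v_k$ be a copy of general $k+1\bmod m$, so that $v_0$ is a copy of $B$.

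For $1\le k\le 2r+1$ we define **game** $k$ between two players, Left and Right. The referee is $v_k$ with input $\bot$. Each player controls the port on its own side and sees only that port. In each round the referee sends first and the players then reply. In addition:

- Right names a plan $p$ just after receiving the referee's message of round $\lfloor k/2\rfloor$, or at the very start if $k=1$.
- Left is told $p$ just before sending its message of round $\lceil k/2\rceil$, or never if $k=2r+1$.

Right wins if the referee outputs $p$. This is a finite zero-sum game. Let $g_k$ be its value for Right, and let $\alpha_k,\beta_k$ be optimal mixed strategies for Left and Right.

*The first game.* Left knows $p$ from the start. It simulates $v_0$ with veto $p$, feeding defaults into the left port of $v_0$. Given $p$, the play is an attack on link $1$, and $R_1$ forbids $v_1$ to output $p$. Hence $g_1\le\varepsilon$.

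*The last game.* Right names $p$ after round $r$. It simulates $v_{2r+2}$ with input $\bot$, feeding defaults into its right port, and names the output of this copy. The play is an attack on a link without vetoes. Hence $g_{2r+1}\ge1-\varepsilon$.

*Consecutive games.* We claim that
$$(1-g_k)\,g_{k+1}\le\varepsilon\qquad(1\le k\le 2r).\tag{1}$$
Put $s=\lfloor k/2\rfloor$ and $t=\lceil k/2\rceil$. Then $s\le t\le s+1$. In game $k+1$, Right names $p$ in round $t$, and Left learns it in round $s+1$.

Attack the link between $v_k$ and $v_{k+1}$, both with input $\bot$, by playing $\alpha_k$ on the left and $\beta_{k+1}$ on the right. In round $t$, pass the plan named by $\beta_{k+1}$ to $\alpha_k$. A rushing adversary can do this in time.

Now regard this execution as a conversation between $P=(\alpha_k,v_k)$ and $Q=(v_{k+1},\beta_{k+1})$. Order it by rounds, with the message of $P$ first in each round. Insert $p$ as an extra message from $Q$ between rounds $s$ and $s+1$. This order is feasible for both parties:

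- The plan $p$ depends on messages of $v_{k+1}$ from rounds up to $t\le s+1$. These depend only on messages of $P$ from rounds up to $s$.
- The strategy $\alpha_k$ uses $p$ only from round $t\ge s$ on. This affects the messages of $v_k$ only from round $s+1$ on.

In this order, every opponent of $P$ is a legal Right in game $k$. So $v_k$ avoids $p$ with probability at least $1-g_k$ against every opponent. Likewise every opponent of $Q$ is a legal Left in game $k+1$. So $v_{k+1}$ outputs $p$ with probability at least $g_{k+1}$ against every opponent. By Lemma 8, both happen with probability at least $(1-g_k)g_{k+1}$. The two generals then disagree, which proves (1).

Finally, $g_1<1/2$, and by (1), $g_k<1/2$ implies $g_{k+1}\le2\varepsilon<1/2$. This contradicts $g_{2r+1}\ge 1-\varepsilon$. ∎

## 3 Quantum generals

Lemma 8 is false for quantum parties, as the following result shows.

**Theorem 10 (Mochon [Moc07], see [ACG+16]).** *For every $\delta>0$ there is a quantum protocol between Alice and Bob, with finitely many alternating finite-dimensional messages and no prior correlation, in which they output bits $a$ and $b$ such that:*

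1. *if both are honest, then $a=b$, and this bit is uniform;*
2. *if Alice is honest, then $\Pr[a=1]\le\frac12+\delta$, whatever Bob does;*
3. *if Bob is honest, then $\Pr[b=0]\le\frac12+\delta$, whatever Alice does.*

A party that detects cheating outputs the bit it prefers, and we let it send dummy messages until the end. Each run starts from fresh registers. The guarantees therefore also hold conditionally on all earlier classical events, since conditioning only changes the initial state of the cheater.

In this section a **line** is a sequence of nodes that talk only to their neighbours. When we call some nodes loyal, everything else may be a single quantum adversary. In particular, the adversary can carry qubits from one side of the loyal nodes to the other.

### 3.1 Flipping a coin in front of witnesses

Suppose that the two ends of a line flip a coin through the nodes between them. If both ends claim victory, a node in the middle cannot tell whom to believe.

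We therefore use the majority of many flips, and let each node secretly audit a few of them. An adversary on both sides may notice an audit. It cannot tell which of two loyal neighbours performed it, so the two collect comparable evidence. Each node is made slightly more tolerant than its left neighbour, as in transferable signatures [PW96, GC01].

**Lemma 11 (Witnessed coin).** *For every $L\ge1$ and $0<\varepsilon<1$ there is a quantum protocol for a line $v_0,\dots,v_L$, in which each $v_j$ outputs a bit $c_j$, such that:*

1. *if $v_0$ is loyal, then $\Pr[c_0=1]\le\frac12+\varepsilon$;*
2. *if $v_L$ is loyal, then $\Pr[c_L=0]\le\frac12+\varepsilon$;*
3. *if $v_j$ and $v_{j+1}$ are loyal, then $\Pr[c_j\ne c_{j+1}]\le\varepsilon$.*

*Proof.* Put
$$\gamma=\frac{\varepsilon}{4L},\qquad \eta=\frac{\varepsilon\gamma^2}{8},\qquad M=\Big\lceil\frac{2}{\varepsilon\eta}\Big\rceil .$$
Choose $N$ with $M^L+1\le\gamma\sqrt N/2$, and use Theorem 10 with $\delta=\varepsilon/(4N)$. The nodes perform $N$ trials, one after another. A trial has three steps.

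- **Choice.** The nodes $v_0$ and $v_L$ *intercept*. Every other node privately decides to intercept with probability $\eta$.
- **Flip.** An interceptor runs a fresh Bob on its left port and a fresh Alice on its right port. The node $v_0$ runs only Alice, and $v_L$ only Bob. The other nodes forward all registers untouched. Each message of the flip gets a *sweep* of $L$ rounds, in which the nodes send one after another in the direction of that message. Thus a node sends in the same rounds whether or not it intercepts.
- **Report.** In one more rightward sweep, each interceptor sends the output of its Alice, and the other nodes forward the bit they receive. An interceptor records a *lie* if the bit it receives differs from the output of its Bob.

Let $\lambda_j$ be the number of lies recorded by $v_j$, and let $S_j$ be the sum of the reports it received. For $v_0$, let $\lambda_0=0$ and let $S_0$ be the sum of the reports it sent. The node $v_j$ **accepts** if
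$$\lambda_j<M^j\qquad\text{and}\qquad S_j\le \frac N2+j\gamma\sqrt N .$$
In a final rightward sweep each node sends its output. The node $v_0$ outputs $0$ if it accepts. Any other node outputs $0$ if it accepts and has received $0$. In all other cases the output is $1$.

*Statement 1.* Given the past, each summand of $S_0$ is $1$ with probability at most $\frac12+\delta$. So $S_0$ is stochastically dominated by $\mathrm{Bin}(N,\frac12+\delta)$. This distribution is within total variation distance $N\delta$ of $\mathrm{Bin}(N,\frac12)$. Hence $\Pr[S_0>N/2]\le\frac12+\varepsilon/4$.

*Statement 2.* Let $S'$ be the sum of the outputs of the Bobs run by $v_L$. It stochastically dominates $\mathrm{Bin}(N,\frac12-\delta)$. If $v_L$ accepts, then
$$S'\le S_L+\lambda_L\le N/2+L\gamma\sqrt N+M^L .$$
Each value of $\mathrm{Bin}(N,\frac12)$ has probability at most $1/\sqrt N$. So $v_L$ accepts with probability at most
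$$\frac12+N\delta+\frac{L\gamma\sqrt N+M^L+1}{\sqrt N}\le\frac12+\varepsilon .$$

*Statement 3.* If $c_j=1$, then $c_{j+1}=1$. It therefore suffices to bound the probability that $v_j$ accepts and $v_{j+1}$ does not. For $j=0$ this cannot happen, because $S_1=S_0$ and $\lambda_1=0$. Let $j\ge1$.

We first compare the numbers of lies. Consider a trial in which at least one of $v_j,v_{j+1}$ intercepts. Seen from outside, the pair is then an honest Bob on the left and, unless $j+1=L$, an independent honest Alice on the right whose output is reported. This description, including the timing, is the same whether $v_j$ alone, $v_{j+1}$ alone, or both intercept.

Call such a trial *false* if the report arriving from the left differs from the output of this outer Bob. A false trial increases $\lambda_j$ if $v_j$ intercepts, and $\lambda_{j+1}$ otherwise. No other lies are recorded by the pair, since a flip between the two loyal nodes is honest.

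Given the past, and given that at least one of the two intercepts, falsity is thus independent of who intercepts. Consequently a false trial increases $\lambda_j$ with conditional probability at least $\eta$.

Let $F$ count the false trials that begin with $\lambda_j<M^j$. At most $M^j$ of these increase $\lambda_j$, so $\eta\,\mathbb E F\le M^j$. By Markov's inequality,
$$\Pr[\lambda_j<M^j\text{ and }\lambda_{j+1}\ge M^{j+1}]\le\Pr[F\ge M^{j+1}]\le\frac1{\eta M}\le\frac\varepsilon2.\tag{2}$$

Next we compare the sums. If $v_j$ intercepts in trial $t$, let $D_t=a_t-b_t$, where $a_t$ and $b_t$ are the outputs of its Alice and its Bob. Otherwise let $D_t=0$. Then
$$S_{j+1}\le S_j+\lambda_j+\sum_tD_t .$$
Theorem 10 applies to this Alice and this Bob separately, with everything else regarded as the cheater. Given the past, $D_t$ therefore has mean at most $2\delta$ and second moment at most $\eta$. The centred variables are martingale differences, so their sum has variance at most $\eta N$. Since $2\delta N\le1$, Chebyshev's inequality gives
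$$\Pr\Big[\sum_tD_t>1+\frac{\gamma\sqrt N}2\Big]\le\frac{4\eta}{\gamma^2}=\frac\varepsilon2.\tag{3}$$

Suppose that $v_j$ accepts and neither event in (2) and (3) occurs. Then $\lambda_{j+1}<M^{j+1}$, and
$$S_{j+1}\le S_j+M^j+1+\gamma\sqrt N/2\le S_j+\gamma\sqrt N.$$
Hence $v_{j+1}$ accepts. ∎

### 3.2 Choosing a link to give up

A long line of generals can solve a consistent task if it is allowed to ignore an occasional link. The adversary must not be able to steer this choice to the one link that is loyal.

**Definition 12.** A **$K$-lottery with risk $\rho$** is a protocol for a line $v_1,\dots,v_K$, in which each $v_j$ outputs a number $w_j\in\{1,\dots,K\}$, such that:

1. if $v_j$ and $v_{j+1}$ are loyal, then $w_j=w_{j+1}\ne j$ with probability at least $1-\rho$;
2. if $v_K$ is loyal, then $w_K\neq K$ with probability at least $1-\rho$.

The outcome $j$ stands for giving up the link to the right of $v_j$.

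**Lemma 13.** *For $K=2^d\ge2$ there is a quantum $K$-lottery with risk $2/K$, and a classical $K$-lottery with risk $\frac14\big(\frac K{K-1}\big)^2$.*

*Proof.* For the quantum lottery, play the $K-1$ matches of a balanced knockout tournament one after another. In this tournament the *loser* of a match stays in. Each node keeps its own record of the results, which tells it the contestants $v_a,v_b$ of the next match, with $a<b$.

The nodes $v_a,\dots,v_b$ run Lemma 11. The bit $0$ means that $v_b$ loses, and the bit $1$ that $v_a$ loses. Then $v_a$ sends its bit leftwards and $v_b$ sends its bit rightwards. The outer nodes record and forward these bits. All matches are padded to the same number of rounds. At the end, $w_j$ is the index of the last contestant left in the record of $v_j$.

As long as two loyal neighbours have equal records, they agree on their roles. The next match then makes their records differ with probability at most $\varepsilon$. A loyal $v_j$ outputs $j$ only after losing $d$ matches, each with conditional probability at most $\frac12+\varepsilon$. The risk is therefore at most $(\frac12+\varepsilon)^d+(K-1)\varepsilon$, which is at most $2/K$ for small $\varepsilon$.

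For the classical lottery, $v_j$ draws a bit $b_j$ that is $1$ with probability $q_j=(j-1)/(K-1)$. All bits are forwarded along the line in both directions, and every node takes $b_1=0$ and $b_K=1$. The output is the least $j$ with $(b_j,b_{j+1})=(0,1)$, which is never $K$. Loyal neighbours $v_j,v_{j+1}$ see the same string. They output $j$ with probability at most $(1-q_j)q_{j+1}\le\frac14\big(\frac K{K-1}\big)^2$. ∎

### 3.3 Supremacy of quantum generals

It remains to decide where the lotteries take place. A **letter** is a pair $(j,x)$ with $j\in\mathbb Z_m$ and $x\in X_j$. A **word** is a sequence $z=(z_i)_{i\in\mathbb Z}$ of letters whose first components increase by one modulo $m$. The **window** at $i$ is $z[i-4K,\,i+4K]$. The following is a form of Krieger's marker lemma [Kri82].

**Lemma 14.** *For every $K$ there are a number $T_0$ and a rule that marks positions of words, such that:*

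1. *whether $i$ is marked depends only on the finite sequence $z[i-T_0,\,i+T_0]$;*
2. *distinct marked positions are at distance at least $K$;*
3. *a position at distance at least $K$ from all marked positions has a window with a period smaller than $K$;*
4. *a word with a period smaller than $K$ has no marked position.*

*Proof.* See Appendix A. ∎

**Proposition 15.** *Let $K>m$. From a $K$-lottery with risk $\rho$ one obtains a protocol with error at most $\rho$ for every consistent ring task on $m$ generals. Apart from the lottery, the protocol is classical and deterministic.*

*Proof.* Put $T=T_0+6K$. The protocol has four phases.

**Phase 1: inputs.** For $T$ rounds the generals forward letters in both directions, starting with their own. Each general obtains $T$ letters on either side of itself.

Under an attack on a link, give its two generals the positions $0$ and $1$. They then see $z[-T,T]$ and $z[1-T,T+1]$ for a single word $z$, which we extend arbitrarily beyond their view. Without an adversary, all generals see the word of period $m$ formed by the true inputs.

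**Phase 2: lotteries.** Each marked position $p$ defines a **zone** $[p,p+K-1]$. Zones are disjoint. A general that finds itself in a zone plays its part in a $K$-lottery on that zone.

**Phase 3: results.** The lottery outputs are forwarded for $T$ rounds as in Phase 1. A general outside all zones contributes a default value, and defaults also fill the positions beyond the horizon.

For each zone $[p,p+K-1]$, the general at $i$ takes the value $w$ belonging to the position of that zone nearest to $i$. It regards the link to the right of $p+w-1$ as **cut**. The cuts divide the positions into intervals, called **blocks**. A block is **short** if it has at most $3K$ positions, and **long** otherwise. By the choice of $T$, a general can tell whether its block is short, and in that case it sees the whole block.

**Phase 4: outputs.** The letters of a short block can be extended to a cover. For each possible short block, fix in advance such a cover and a solution of it. A general in a short block outputs its own entry of this solution.

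For a position $i$ in a long block we claim that
$$z[i-2K,\,i+2K]\ \text{ has a period smaller than }K.\tag{4}$$
Let $p$ and $p'$ be the marked positions whose cuts bound the block, with $p=-\infty$ or $p'=+\infty$ on an unbounded side. Every zone has exactly one cut, so there is no marked position between $p$ and $p'$. The block lies in $[p+1,p'+K-1]$ and is long, so $[p+K,p'-K]$ is nonempty. It contains a position within distance $2K$ of $i$. By Lemma 14, the window at that position has a period smaller than $K$, and (4) follows.

A general in a long block extends $z[i-K,i+K]$ to a word with a period smaller than $K$. The extension is unique: by the theorem of Fine and Wilf [FW65], two such words that agree on $2K$ consecutive positions are equal. One least period of the extension, read cyclically, is a cover, and the general has a well-defined place on it. For each such cyclic sequence, fix a solution in advance. The general outputs its own entry.

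*Correctness.* Without an adversary there are no marked positions. All generals use the same solution of the cover of length $m$, so $R_*$ holds.

Consider an attack on the link between positions $0$ and $1$, and condition on Phase 1. For a zone that does not contain both positions, the two generals use the same value $w$. Only a zone containing $0$ can cut their link. Apply condition 1 of Definition 12 if this zone also contains $1$, and condition 2 if it ends at $0$. With probability at least $1-\rho$, the two generals have the same cuts and lie in the same block.

If this block is short, they output adjacent entries of one solution. If it is long, both $z[-K,K]$ and $z[1-K,1+K]$ lie in $z[-2K,2K]$. By (4) they have the same periodic extension, so the generals again output adjacent entries of one solution. In both cases the relation of their link holds. ∎

**Theorem 16.** *A ring task, and in particular a task for three generals and one traitor, satisfies $e^Q=0$ if and only if it is consistent. Every consistent ring task satisfies $e^C\le1/4$.*

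*Proof.* Necessity is Lemma 5. For the rest, combine Lemma 13 with Proposition 15 and let $K\to\infty$. ∎

Together with Lemma 7 and Theorem 9, this gives the separation.

**Corollary 17.** *The veto task has $e^Q=0$ and $e^C=1/4$. No ring task with $e^Q=0$ has a larger value of $e^C$.*

**Remark 18.** Consistency is decidable. A finite sequence of letters determines a Boolean matrix, which records the first and last outputs that can be joined by valid outputs. There are finitely many triples of first letter, last letter and matrix. They can all be found by appending one letter at a time. These triples decide the covers with $\ell>m$, and those with $\ell=m$ can be checked directly.

**Remark 19.** Quantum generals cannot solve the veto task with certainty. Run a protocol with $r$ rounds on a long cover without vetoes, and let $v_0$ be a copy of $B$. The copy $v_{r+1}$, at distance $r+1$ to the right, outputs some plan $p$ with probability at least $1/3$. This remains true when $v_0$ vetoes $p$, because the veto cannot reach $v_{r+1}$ in time. Whenever it happens, one of the $r+1$ links between them is violated. So the error is at least $1/(3r+3)$.

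## 4 Applications: agreement and general networks

In the **three generals problem** [LSP82], a commander $C$ holds a bit and two lieutenants $A,B$ output bits. If $C$ is loyal, each loyal lieutenant must output its bit. If $A$ and $B$ are loyal, they must agree. The task is not consistent, but quantum generals attain the bound given by the covering argument.

We use the unbalanced version of Theorem 10 [CK09]. For all $q\in[0,1]$ and $\delta>0$ there is a flip in which an honest Alice wins with probability at least $q-\delta$, and an honest Bob with probability at least $1-q-\delta$. Two honest parties agree on the winner.

**Theorem 20.** *For the three generals problem with one traitor, $e^Q=1/3$, whereas $e^C\ge(3-\sqrt5)/2>0.38$.*

*Proof.* In the cover of length six whose commanders hold $0$ and $1$, consider the segment $C(0),A,B,C(1)$. Its three links cannot all be satisfied. As in Lemma 5, $e^Q\ge1/3$.

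For the upper bound, $C$ sends its bit to both lieutenants, who tell each other what they received. A lieutenant who sees equal bits outputs that bit. Otherwise the lieutenants play a flip with $q=1/3$, with $A$ as Alice. A winner outputs the bit it received from $C$. If $B$ loses, it outputs the opposite bit. If $A$ loses, it outputs a uniformly random bit.

When $C$ is loyal, a loyal lieutenant keeps the commander's bit with probability at least $2/3-\delta$. When all three are loyal, no flip occurs. Two loyal lieutenants disagree only if $B$ wins and $A$ keeps its bit, which has probability at most $1/3+\delta$. Hence $e^Q=1/3$.

For the classical bound, which recovers the value of [GY89], take a protocol with error $\varepsilon$. Apply Lemma 8 to $P=(C(0),A)$ and $Q=(B,C(1))$, with defaults on the outer ports. Against every opponent, $A$ outputs $0$ with probability at least $1-\varepsilon$, and likewise $B$ outputs $1$. Running $P$ against $Q$ is an attack on the link between $A$ and $B$. Hence $(1-\varepsilon)^2\le\varepsilon$. ∎

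We finish with arbitrary $n$ and $f$. Let $\kappa$ be the vertex connectivity of $G$. Dolev [Dol82] proved that deterministic Byzantine broadcast is possible if and only if $n>3f$ and $\kappa>2f$. The same condition decides whether quantum generals can solve more tasks.

**Theorem 21.** *Let $G$ be 2-connected and $f\ge1$.*

1. *If $n\le3f$ or $\kappa\le2f$, there is a task with $e^Q=0$ and $e^C\ge1/4$.*
2. *Otherwise, every task with $e^Q=0$ has a deterministic classical protocol with error zero.*

*Proof. Statement 1.* We will choose a cycle in $G$ and $m\in\{2,3\}$ leaders $u_0,\dots,u_{m-1}$ on it. Let $P_j$ be the arc from $u_j$ to $u_{j+1}$, including its ends. The leaders have the inputs and outputs of the veto task, and the other generals have trivial ones. The relation $R_H$ demands $R_j$ for every arc $P_j\subseteq H$.

The leaders run the protocol of Theorem 16, with messages forwarded along the arcs and $n$ rounds allowed for each of its rounds. For a loyal arc, the execution is an attack on the corresponding link. A union bound over the arcs gives $e^Q=0$.

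By Theorem 9, it remains to choose the cycle so that a classical protocol on $G$ yields a classical ring protocol with no larger error under attacks on links.

Suppose first that $n\le3f$. Cut any cycle into three nonempty segments of at most $f$ vertices, and let $u_j$ be the first vertex of segment $j$. Extend the segments to a partition $V=V_0\sqcup V_1\sqcup V_2$ with $|V_j|\le f$. Let ring general $j$ simulate $V_j$. An attack on link $j$ is then an attack by the traitors $V_{j+2}$, and $P_j$ avoids them.

Suppose next that $n>3f$ and $\kappa\le2f$. Then $G$ is not complete. Let $S$ be a minimum vertex cut, let $U$ be a component of $G-S$, and put $W=V\setminus(U\cup S)$. Choose $u_0\in U$ and $u_1\in W$.

By Menger's theorem there are $|S|\ge2$ internally disjoint paths between $u_0$ and $u_1$. Each meets $S$ exactly once. Let $P_0,P_1$ be two of them. Split $S=S_0\sqcup S_1$ so that $|S_j|\le f$ and $P_j\cap S\subseteq S_j$.

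Ring general $0$ simulates $U\cup S_1$, and ring general $1$ simulates $W\cup S_0$. Link $0$ carries the edges between $U$ and $S_0$, and link $1$ those between $W$ and $S_1$. Messages between $S_0$ and $S_1$ are replaced by defaults.

In an attack on link $0$, the generals outside $S_1$ follow the protocol and communicate faithfully with each other. Everything else they receive could have been produced by traitors at $S_1$. Since $P_0$ avoids $S_1$, the relation $R_0$ is required. Link $1$ is symmetric.

*Statement 2.* Take a quantum protocol with error below $2^{-n}$, and run it on an input vector $x$ with everybody following it. Traitors may also follow the protocol, so each $R_H$ fails with probability below $2^{-n}$. Hence some output vector $y(x)$ satisfies all the $R_H$ at once.

Classically, let every general broadcast its input by Dolev's protocol. The loyal generals obtain a common vector $x$ that is correct on their own inputs. They output their entries of $y(x)$. ∎

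## 5 Conclusion and outlook

Quantum communication enlarges the class of Byzantine tasks that can be solved with arbitrarily small error. It does so already for three generals, without setup, and against classical protocols with private channels and any number of rounds. For three generals we have identified the enlarged class exactly. For 2-connected networks we have shown that the enlargement occurs precisely where Byzantine agreement fails.

The result complements [SWS26]. There, Zermelo's theorem protects a classical player from a quantum opponent. Here, a relative of the same theorem holds back classical generals, and quantum generals escape it.

Our protocols are far from practical. They call a flip of very small bias $\delta$, for which the construction of [ACG+16] uses $(1/\delta)^{O(1/\delta)}$ rounds. Remark 19 shows only that error $\varepsilon$ needs $\Omega(1/\varepsilon)$ rounds, and closing this gap is open.

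We also leave open the characterization of solvable tasks for more than three generals when $n\le3f$, and the case of networks with a cut vertex. Finally, Theorem 20 raises the question of the optimal quantum error of other inconsistent tasks.

## A Omitted proofs

*Proof (of Lemma 8).* Let $\tau$ be a partial transcript. Feed $P$ the opponent's messages from $\tau$, and let the opponent continue by some deterministic strategy. Let $a(\tau)$ be the minimum, over these strategies, of the probability that $P$ sends its own messages of $\tau$ and eventually succeeds. Define $b(\tau)$ in the same way for $Q$. For the empty transcript these numbers are at least $a$ and $b$.

Let $\pi(\tau)$ be the probability that the conversation between $P$ and $Q$ begins with $\tau$ and both succeed. We show by backward induction that $\pi(\tau)\ge a(\tau)b(\tau)$.

For a complete transcript we have equality, because the coins are independent. If $P$ sends the next message $\mu$, then $a(\tau)=\sum_\mu a(\tau\mu)$ and $b(\tau)=\min_\mu b(\tau\mu)$. Therefore
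$$\pi(\tau)=\sum_\mu\pi(\tau\mu)\ge\sum_\mu a(\tau\mu)\,b(\tau\mu)\ge a(\tau)\,b(\tau).$$
The case where $Q$ sends is symmetric. ∎

*Proof (of Lemma 14).* List the finitely many possible windows that have no period smaller than $K$, say $u_1,\dots,u_s$. In stage $t=1,\dots,s$, mark every position whose window is $u_t$ and which is at distance at least $K$ from all positions marked in earlier stages.

Each stage looks at most $K$ positions further than the previous one. So statement 1 holds with $T_0=(s+4)K$.

If two positions at distance $d$, with $0<d<K$, have equal windows, then that window has period $d$. Thus positions marked in the same stage are at least $K$ apart. For different stages this holds by construction, which gives statement 2.

A position with window $u_t$ is either marked in stage $t$ or lies at distance less than $K$ from an earlier mark. This gives statement 3. Finally, none of the $u_t$ occurs in a word with a period smaller than $K$, which gives statement 4. ∎
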